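# The Price of Memoryless Transmission for Legitimate Reconstruction Advantage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Legitimate reconstruction advantage (LRA) occurs when a legitimate receiver holds the current source state and an eavesdropper does not. Li and Pappas optimized its probability and persistence over randomized stationary (RS) policies. We determine, up to absolute constants, how far their optima can be raised by open-loop policies, whose transmission times are arbitrary but independent of the source and channels. We keep their model: a finite-state ergodic Markov source, zero-order-hold receivers, and independent memoryless erasure links with success probabilities $b$ (legitimate) and $e$ (eavesdropper). Over sources with at most $N$ states, the largest multiplicative gain in LRA probability is $\Theta(\min\{N,1+e/b\})$. For persistence it is $\Theta(1)$ if $N\le3$ and $\Theta(1+e/b)$ if $N\ge4$. For even $N$ and $e/b\to\infty$, we construct sources on which a periodic schedule has LRA probability at least $1/4-o(1)$, while every RS policy has at most $1/N+o(1)$. One bit of memory closes the gap up to an absolute constant: for every source, channel pair, and metric, a suitably tuned on–off policy is within that constant of the open-loop optimum. The constants are large and have not been optimized.

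## I. Introduction

A status update sent over a wireless link may refresh an eavesdropper as well as the intended monitor. If updates are uncoded, the transmitter can favor the monitor only through their timing. Li and Pappas [1] measure its success by the probability and persistence of LRA. Extending their two-state analysis [2], they derive both metrics for finite-state ergodic Markov sources under RS policies, which transmit independently in each slot with a fixed probability. They then optimize that probability. Their design conclusions, including their geofencing boundaries, concern this one-parameter family.

In freshness optimization, memoryless policies can be close to optimal. Kadota *et al.* [3] prove a factor-two guarantee for weighted age of information in broadcast networks with one slot per frame. Bernoulli and Poisson sampling also give tractable accuracy formulas for Markov sources [4], [5]. These results involve no eavesdropper, and they do not bound an event that requires one receiver to be wrong.

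In secure monitoring, Crosara *et al.* [6] tune an update rate against an eavesdropper's age. For unstable linear plants, Tsiamis *et al.* [7] show that independent random withholding achieves their notion of secrecy only when the legitimate link is the better one. Leong *et al.* [8] go beyond this condition using feedback. These works evaluate each receiver separately. We know of no earlier comparison between the RS optimum of LRA and the optimum over general schedules.

Two questions therefore remain: *(i) how much LRA is lost by transmitting without memory*, and *(ii) how much memory is needed to recover it?* We answer both up to absolute constants for a transmitter that, as in [1], uses neither feedback nor source values to time its updates. The contributions are as follows.

(1) We prove a converse for both metrics that holds for every finite-state ergodic source and every open-loop policy. It involves the source only through the return probabilities of its states and, for persistence, the performance of continuous transmission.

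(2) We match this converse within an absolute constant by an RS policy that is switched on and off by a two-state Markov chain. This is a slotted version of the classical interrupted Poisson process [9].

(3) We determine the order of the worst-case loss of RS policies jointly in the number of states and both channel parameters. The loss is bounded when the legitimate link is at least as good as the eavesdropper's, and for both structured source families of [1]. In general it is unbounded, and for persistence four states are necessary and sufficient for this.

## II. System Model

### A. Remote Monitoring Model

The source $\{X_t\}$ is a stationary, irreducible, aperiodic Markov chain with finitely many (at least two) states, transition matrix $\mathbf Q$, and stationary distribution $\mathbf v$. If $A_t=1$, Alice sends $X_t$ in slot $t$. Bob receives it with probability $b$ and Eve with probability $e$, independently across links and slots and independently of the source. We assume $b,e\in(0,1]$ and exclude the trivial case $b=e=1$. The exponential function is always written $\exp$.

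Each receiver holds its latest sample. Thus $\hat X^{\rm b}_t=X_{t-\Theta^{\rm b}_t}$ and $\hat X^{\rm e}_t=X_{t-\Theta^{\rm e}_t}$, where $\Theta_t^{\rm b}$ and $\Theta_t^{\rm e}$ are the ages. Both receive $X_0$ in slot $0$. Define

$$h=b+e-be,\qquad \kappa=\frac hb,\qquad \theta_{\rm b}=\frac{b(1-e)}h,\qquad \theta_{\rm e}=\frac{e(1-b)}h=1-\frac1\kappa .$$

Then $\max\{1,e/b\}\le\kappa\le1+e/b$. The sum $\mu_{\rm sep}=\theta_{\rm b}+\theta_{\rm e}$ is the receiver-separation probability of [1].

### B. Metrics and Policy Classes

Let $J_t=\mathbb 1\{\hat X_t^{\rm b}=X_t\ne\hat X_t^{\rm e}\}$, and let $D_t$ be the number of consecutive LRA slots ending at $t$. The LRA probability and persistence [1] are

$$\bar J=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb EJ_t,\qquad \bar D=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb ED_t .$$

**Definition 1.** A policy is *open-loop* if $\{A_t\}$ is independent of the source and channel processes and almost surely transmits infinitely often.

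**Definition 2.** The *gated* policy with parameters $p\in(0,1]$ and $\gamma\in[0,1/2]$ keeps one bit, which is initially on and flips with probability $\gamma$ in each slot. Alice transmits with probability $p$ when the bit is on and is silent when it is off.

The case $\gamma=0$ is the RS policy, whose metrics we denote by $\bar J(p)$ and $\bar D(p)$. Let $J^{\rm RS}\le J^{\rm G}\le J^{\rm OL}$ be the suprema of $\bar J$ over RS, gated, and open-loop policies. Define $D^{\rm RS},D^{\rm G},D^{\rm OL}$ likewise. To treat both metrics together, we write $F_0=J$ and $F_1=D$.

## III. General Performance Limits

We first express RS performance through return probabilities and establish three inequalities for them. We then bound the open-loop optimum from both sides.

### A. System Analysis

For a state $x$, let $u_x(n)=[\mathbf Q^n]_{x,x}$, let $q_x=1-u_x(1)>0$, and let

$$z_x(s,y)=u_x(s+y)-u_x(s)u_x(y)=\Pr[X_s\ne x,\ X_{s+y}=x\mid X_0=x].$$

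Under an open-loop policy the ages are independent of the source. Equal ages preclude LRA, and for $s\ge1$ and $y\ge0$,

$$\Pr[J_t=1,X_t=x\mid\Theta_t^{\rm b},\Theta_t^{\rm e}]=\begin{cases}v_x(1-u_x(s))\,u_x(y),&(\Theta_t^{\rm b},\Theta_t^{\rm e})=(y,s+y),\\ v_x\,z_x(s,y),&(\Theta_t^{\rm b},\Theta_t^{\rm e})=(s+y,y).\end{cases}\tag{1}$$

In the second case Eve is fresher, but the source has returned to Bob's value.

Let $\xi_c$ be geometric on $\{1,2,\dots\}$ with mean $1/c$, with different occurrences independent. Define

$$r_x(c)=\mathbb Eu_x(\xi_c-1),\qquad d_x(c)=\mathbb E[1-u_x(\xi_c)],$$

$$k_x(\beta,\gamma)=\mathbb Ez_x(\xi_\beta,\xi_\gamma-1),\qquad \rho_x(c)=1-(1-q_x)(1-c).$$

**Lemma 1 (RS Performance).** Let $\phi_x(p)=\theta_{\rm b}r_x(ph)d_x(pe)+\theta_{\rm e}k_x(pb,ph)$. Then

$$\bar J(p)=\sum_xv_x\phi_x(p),\qquad \bar D(p)\ge\sum_x\frac{v_x\phi_x(p)}{\rho_x(pe)}.\tag{2}$$

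Consequently,

$$F_\omega^{\rm RS}\ge\mu_{\rm sep}\sum_x\frac{v_x^2(1-v_x)}{q_x^\omega},\qquad\omega\in\{0,1\}.\tag{3}$$

*Proof:* By [1, App. C], the two age pairs in (1) have stationary probabilities $\theta_{\rm b}\Pr[\xi_{pe}=s]\Pr[\xi_{ph}=y+1]$ and $\theta_{\rm e}\Pr[\xi_{pb}=s]\Pr[\xi_{ph}=y+1]$. Hence $v_x\phi_x(p)$ is the stationary probability of LRA with source state $x$.

By [1, Thm. 2], $\bar D(p)$ is the stationary mean of the *residual run length*, the number of consecutive LRA slots starting with the current one. A run continues whenever the source stays put and Eve receives nothing, which gives the inequality in (2).

As $p\to0$, ergodicity gives $r_x\to v_x$, $d_x\to1-v_x$, and $k_x\to v_x(1-v_x)$. This proves (3). ∎

**Lemma 2 (Geometric Comparison).** For integers $n\ge1$ and $c\in(0,1]$,

$$\sum_{y=0}^{n-1}u_x(y)\le(1+cn)\frac{r_x(c)}c,\qquad 1-u_x(n)\le(2+cn)\,d_x(c).$$

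**Lemma 3 (Bridge Inequality).** Let $Z_x(n)=\sum_{s=1}^{n}z_x(s,n-s)$. Then $z_x(s,n-s)\le2Z_x(n)/n$ for $1\le s\le n$.

**Lemma 4 (Excursions).** We have $k_x(\beta,\gamma)\le1-v_x$. Moreover, $\rho_x(\beta)^2k_x(\beta,\beta)/\beta^2$ is nonincreasing in $\beta$.

*Proof of Lemmas 2–4:* See Appendix A. ∎

Lemma 3 limits what precise timing can achieve. Given Bob's age, the best position for a fresher sample at Eve is at most twice as good as a uniformly random position.

### B. Metric Analysis

For $\omega\in\{0,1\}$, define

$$\Phi_\omega=\sup_{0<p\le1}\theta_{\rm b}\sum_x\frac{v_xr_x(ph)d_x(pe)}{\rho_x(pe)^\omega},\qquad \psi_\omega(\beta,\gamma)=\theta_{\rm e}\sum_x\frac{v_xk_x(\beta,\gamma)}{\rho_x(\gamma)^\omega},$$

$$\Psi_\omega=\sup\{\psi_\omega(\beta,\gamma):0<\beta\le b,\ \beta\le\gamma\le\kappa\beta\}.$$

In (2), an RS policy ties the two arguments of $k_x$ to the line $\gamma=\kappa\beta$. The quantity $\Psi_\omega$ relaxes this tie. The next two theorems show that, up to constants, this relaxation accounts for everything an open-loop policy can gain.

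**Theorem 1 (Converse).** Every open-loop policy satisfies

$$\bar J\le12\Phi_0+30\Psi_0,\qquad \bar D\le288\Phi_1+216\Psi_1+12\bar D(1).$$

*Proof:* See Appendix B. ∎

**Theorem 2 (Achievability).** For $\omega\in\{0,1\}$,

$$F^{\rm RS}_\omega\ge\max\{\Phi_\omega,\Psi_\omega/\kappa\},\qquad F_\omega^{\rm G}\ge\Psi_\omega/5 .$$

*Proof:* See Appendix C. ∎

**Corollary 1 (One Bit Suffices).** For every source and channel pair in Section II,

$$J^{\rm OL}\le162\,J^{\rm G},\qquad D^{\rm OL}\le1380\,D^{\rm G}.$$

*Proof:* Substitute Theorem 2 into Theorem 1, and use $\bar D(1)\le D^{\rm RS}$ and $F_\omega^{\rm RS}\le F_\omega^{\rm G}$. ∎

Like the optimal RS probability in [1], the gate parameters depend on the source, the channels, and the metric.

## IV. Structured Sources

### A. Cases with Bounded Loss

**Corollary 2.** Suppose that $b\ge e$, or that the source is a two-state source or a uniform-transition source (all off-diagonal entries of $\mathbf Q$ equal). Then $J^{\rm OL}\le72J^{\rm RS}$ and $D^{\rm OL}\le732D^{\rm RS}$.

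*Proof:* It suffices to show $\Psi_\omega\le2F_\omega^{\rm RS}$. If $b\ge e$, then $\kappa\le2$ and Theorem 2 applies. For the two source families, $u_x(n)=v_x+(1-v_x)\lambda^n$ with $|\lambda|<1$, so

$$z_x(s,y)=v_x(1-v_x)(1-\lambda^s)(1-\lambda^y).$$

Since $\mathbb E\lambda^{\xi_\gamma-1}=\gamma/(1-(1-\gamma)\lambda)>0$, we get $k_x\le2v_x(1-v_x)$. Now use $\rho_x\ge q_x$ and (3). ∎

Thus the two families studied in detail in [1] cannot exhibit an unbounded gap.

### B. Paired Sources

A *paired source* has states $x=(i,\zeta)$, where $i$ is a label and $\zeta$ is a bit. Given positive label weights $w_i$ summing to one, put $v_x=w_i/2$. In each slot, the whole state is redrawn from $\mathbf v$ with probability $\delta>0$. Otherwise the bit is redrawn uniformly with probability $\eta_i$. This chain is ergodic and reversible.

Separating the paths with and without a full redraw gives

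$$z_x^0\le z_x\le z_x^0+v_x,\qquad z_x^0(s,y)=\tfrac14(1-\delta)^{s+y}\big(1-(1-\eta_i)^s\big)\big(1-(1-\eta_i)^y\big).\tag{4}$$

Suppose $\eta_i=a\delta$. Then $z^0_x(s,y)\le(1-\delta)^sa\delta y/4$. Also $\mathbb E(1-\delta)^{\xi_\beta}\le\beta/\delta$, so $k_x(\beta,\gamma)\le v_x+a\beta/(4\gamma)$. Since $\theta_{\rm b}=(1-e)/\kappa$,

$$\phi_x(p)\le v_x+\frac{1-e+a/4}{\kappa}\qquad\text{for every }p.\tag{5}$$

**Theorem 3 (Periodic Separation).** Fix an even $N$, numbers $a,\sigma,\tau>0$, and an integer $l\ge1$. Consider the paired source with $N/2$ equally weighted labels and $\eta_i=a\delta$. Then

$$J^{\rm RS}\le\frac1N+\frac{1-e+a/4}\kappa .$$

On the other hand, there are periodic schedules with

$$\liminf_{\delta\to0}\bar J\ge\frac{(1-b)^l-(1-h)^l}{4(\sigma+\tau)}\,\chi(\sigma)\int_0^\tau\chi(y)\,dy,$$

where $\chi(y)=\exp(-y)(1-\exp(-ay))$. As $\kappa\to\infty$, the parameters can be chosen so that the two bounds tend to $1/N$ and $1/4$, respectively.

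*Proof:* The RS bound follows from (2) and (5).

Let each period consist of $\lceil\delta^{-1/2}\rceil$ transmissions, $\lceil\sigma/\delta\rceil$ idle slots, $l$ transmissions, and $\lceil\tau/\delta\rceil$ idle slots. Consider the event that Bob receives a packet of the first burst and none of the second, while Eve receives a packet of the second. Its probability tends to $(1-b)^l-(1-h)^l$.

On this event, the second case of (1) holds throughout the last idle phase, with $\delta s\to\sigma$ uniformly. Summing (4) over that phase and dividing by the period gives the stated integral as a limit of Riemann sums.

Finally, take $a=\kappa^{1/2}$, $\sigma=\kappa^{-1/3}$, $\tau=\kappa^{-1/6}$, and $l=\lceil(\ln\kappa)/h\rceil$. Then $lb\le(1+\ln\kappa)/\kappa$ and $(1-h)^l\le1/\kappa$. Since $a/\kappa\to0$, $a\sigma\to\infty$, $\sigma/\tau\to0$, and $\tau\to0$, both limits follow. ∎

For example, take $e=1$, $b=10^{-3}$, $N=1000$, $a=20$, $\sigma=0.1$, $\tau=0.5$, and $l=1$. For small $\delta$, the periodic schedule achieves $\bar J>0.11$, whereas $J^{\rm RS}\le0.006$.

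An RS policy that is fast enough to give Bob the label also lets Eve track the bit. The periodic schedule gives both receivers the label but nearly independent bits, and then falls silent.

**Remark 1.** For the source in Theorem 3, every row of $\mathbf Q^n$ is maximal on the diagonal. Holding the last sample is therefore a maximum a posteriori estimate of $X_t$, so the separation also holds for receivers that use this estimate with full knowledge of the source.

## V. Worst-Case Loss of RS Policies

For fixed channels, let $\Gamma_J(N)$ and $\Gamma_D(N)$ be the suprema of $J^{\rm OL}/J^{\rm RS}$ and $D^{\rm OL}/D^{\rm RS}$ over sources with at most $N$ states. We write $\asymp$ for equality up to positive constant factors independent of $N$, $b$, and $e$.

**Theorem 4 (Price of Memorylessness).** For all $N\ge2$ and all channel pairs in Section II,

$$\Gamma_J(N)\asymp\min\{N,\kappa\},\qquad \Gamma_D(N)\asymp\begin{cases}1,&N\le3,\\ \kappa,&N\ge4.\end{cases}$$

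In particular, $\Gamma_J(N)\le\min\{2N,42\kappa\}$ and $\Gamma_D(N)\le516\kappa$. The lower bounds hold already for reversible sources.

*Proof:* See Appendix D. ∎

The two metrics differ because a rarely visited pair of slow states can dominate persistence while contributing little probability.

**Remark 2 (Larger Policy Classes).** The upper bounds do not extend to policies that use feedback or source values, even for $N=2$ and $b=e$.

For an i.i.d. uniform binary source, every open-loop policy has $\bar J\le\mu_{\rm sep}/2$, which vanishes as $b=e\to1$. With acknowledgments, Alice can repeatedly transmit until Bob misses a packet and then idle for a long time. As the idle time grows, this achieves at least $e/4-o(1)$.

For an i.i.d. binary source with a state of probability $\epsilon$, every open-loop policy has $\bar J\le2\epsilon$. A source-aware Alice can repeatedly send the rare state many times, send the common state once, and idle for a long time. For $b=e=1/2$, this achieves at least $(1-\epsilon)/4-o(1)$.

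## VI. Conclusion

For zero-order-hold receivers and open-loop transmission, we determined the order of the largest possible improvement over the RS optima of [1]. An unbounded improvement requires an eavesdropper with a much better link and a source that returns to recently visited states. A one-bit gate recovers it up to an absolute constant. The sharp constants remain open, as do the corresponding limits with feedback.

## Appendix A: Proof of Lemmas 2–4

We omit the subscript $x$. The tools are classical: renewal decompositions [10] and counting with exchangeable increments, as in ballot theorems [11].

*1) Lemma 2:* The function $U(n)=\sum_{y<n}u(y)$ is nondecreasing. It is also subadditive, because the strong Markov property bounds the expected number of visits to $x$ in any $n$ consecutive slots by $U(n)$.

Add independent copies of $\xi_c$ until their sum first exceeds $n$. The expected number of terms is $1+cn$, and the overshoot is distributed as $\xi_c$. Wald's identity gives

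$$U(n)\le(1+cn)\,\mathbb EU(\xi_c)=(1+cn)\,r(c)/c .$$

Next, $2v(1-u(|s-t|))$ is the probability that exactly one of $X_s,X_t$ equals $x$. Hence $1-u(|s-t|)$ satisfies the triangle inequality. Apply it along the same increments and then back along the overshoot. Wald's identity gives the second bound.

*2) Lemma 3:* We may assume $u(n)>0$. Condition on $X_0=X_n=x$ and on the multiset $\{L_1,\dots,L_m\}$ of times between successive visits to $x$ in $[0,n]$. All orders of these lengths are equally likely, so label them and order them uniformly at random.

The event $X_s\ne x$ occurs exactly when $s$ lies strictly inside one of the $m$ intervals. Fix interval $i$ and the relative order of the others. Its $m$ equally likely insertion positions give distinct starting times, of which at most $L_i-1$ put $s$ strictly inside it. Thus the conditional probability of $X_s\ne x$ is at most

$$\min\Big\{1,\frac{n-m}m\Big\}\le\frac{2(n-m)}n .$$

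Here $n-m$ is the number of slots in $[1,n]$ spent away from $x$. Averaging and multiplying by $u(n)$ proves the lemma.

*3) Lemma 4:* Let $f$ be the distribution of the first return time to $x$, and let $\bar f(n)=\sum_{j>n}f(j)$. The last-visit decomposition $\sum_{i\le n}u(i)\bar f(n-i)=1$ gives

$$\frac1{r(c)}=\sum_{n\ge0}\bar f(n)(1-c)^n\le\frac1v .$$

Decomposing $z(s,y)$ at the last visit before $s$ and the first visit after $s$ gives

$$k(\beta,\gamma)=r(\beta)r(\gamma)\sum_{s,y\ge1}f(s+y)(1-\beta)^{s-1}(1-\gamma)^y.$$

The double sum is at most $1/r(\gamma)-1$. Hence $k\le1-r(\gamma)\le1-v$.

Finally, $\rho(\beta)r(\beta)/\beta$ is a power series in $1-\beta$ with coefficients $1$ and $u(n)-(1-q)u(n-1)\ge0$. So $\rho(\beta)^2k(\beta,\beta)/\beta^2$ is also a power series in $1-\beta$ with nonnegative coefficients, and it is nonincreasing in $\beta$. ∎

## Appendix B: Proof of Theorem 1

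Fix a horizon $T$ and condition on the schedule. Let $t_1<\dots<t_K$ be the transmission slots in $[1,T]$. Put $t_j=0$ for $j\le0$ and $t_j=T+1$ for $j>K$, and attach independent fictitious channel outcomes to these extra indices. Telescoping gives, for $i\ge1$,

$$\sum_{j=1}^K(t_{j+i}-t_j)\le iT,\qquad\sum_{j=1}^K(t_j-t_{j-i})\le iT.\tag{6}$$

Let $G_j$ be the time from $t_j$ to the next reception by either receiver, cut off at slot $T+1$. Let $\Delta_j$ be the time to $t_j$ from Eve's last earlier reception. These are distributed as $t_{j+\xi_h}-t_j$ and $t_j-t_{j-\xi_e}$, and they are independent of the outcome of packet $j$. By (6),

$$h\sum_j\mathbb EG_j\le T,\qquad e\sum_j\mathbb E\Delta_j\le T,\qquad K\le T.\tag{7}$$

Write $W_x(R)=\min\{1/q_x,R\}$. Since $\rho_x(c)\le q_x+c$,

$$W_x(R)\le(1+cR)/\rho_x(c).\tag{8}$$

For a slot $t$ with unequal ages, let $G(t)=G_j$, where $j$ is the last packet received by anyone up to $t$. We first bound

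$$B_\omega=\mathbb E\sum_{t\le T:\ \Theta_t^{\rm b}<\Theta_t^{\rm e}}J_t\,W_{X_t}(\Theta^{\rm e}_t)^\omega,\qquad E_\omega=\mathbb E\sum_{t\le T:\ \Theta_t^{\rm e}<\Theta_t^{\rm b}}J_t\,W_{X_t}(G(t))^\omega .$$

### 1) Slots in Which Bob Is Fresher

In such a slot, the last received packet reached only Bob. Each packet has this outcome with probability $h\theta_{\rm b}$. By (1),

$$B_\omega\le h\theta_{\rm b}\sum_j\mathbb E\sum_xv_x\,(1-u_x(\Delta_j))\,W_x(\Delta_j+G_j)^\omega\sum_{y<G_j}u_x(y).$$

For each $j$ and each realization, choose $p=1/(1+hG_j+e\Delta_j)$. Apply the first part of Lemma 2 with $c=ph$. Apply its second part and (8) with $c=pe$.

Because $phG_j+pe\Delta_j\le1$ and $e\le h$, we have

$$(1+phG_j)(2+pe\Delta_j)\le4,\qquad 1+pe(\Delta_j+G_j)\le2 .$$

The $j$th term is therefore at most $4\cdot2^\omega\Phi_\omega\,\mathbb E[1/p]$. By (7),

$$B_\omega\le12\cdot2^\omega\Phi_\omega T.\tag{9}$$

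### 2) Slots in Which Eve Is Fresher

Bob's first reception after slot $0$ occurs at an almost surely finite time, and the weights are bounded. By dominated convergence, the earlier slots contribute $o(T)$, also after averaging over the schedule.

By (1), each remaining slot with ages $(s+y,y)$ contributes $\sum_xv_xz_x(s,y)W_x(G(t))^\omega$. Split this into two parts with the multipliers $(1-b)^{s+y}$ and $1-(1-b)^{s+y}$.

*First part.* Group the slots by the last received packet $j$, which reaches only Eve with probability $h\theta_{\rm e}$. For each $s<t_j$, the probability that Bob's last earlier reception was at $t_j-s$ is at most $b$. This event, the outcome of packet $j$, and $G_j$ are independent. Hence packet $j$ contributes at most

$$h\theta_{\rm e}\,\mathbb E\sum_xv_xW_x(G_j)^\omega\sum_{s\ge1}\sum_{y<G_j}b(1-b)^{s+y}z_x(s,y).$$

Let $\gamma$ be the point of $[b,h]$ nearest to $1/G_j$. Either $\gamma=b$ or $\gamma\le1/G_j$, so $(1-b)^y\le3(1-\gamma)^y$ for $y<G_j$. The inner double sum is thus at most $3k_x(b,\gamma)/\gamma$.

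Also $1/\gamma\le G_j+1/h$, and $(b,\gamma)$ lies in the region defining $\Psi_\omega$. By (8), packet $j$ contributes at most $3\cdot2^\omega\Psi_\omega(h\mathbb EG_j+1)$. By (7), the first part is at most

$$6\cdot2^\omega\Psi_\omega T.\tag{10}$$

*Second part.* Now group the slots by Bob's last received packet $j$. This group is empty unless Bob receives packet $j$ and the next packet received by anyone reaches only Eve. That event has probability $b\theta_{\rm e}$. Conditioned on it, the time $M_j$ to Bob's next reception, cut off at $T+1$, is distributed as $t_{j+\xi_h+\xi_b}-t_j$. With this conditional law, (6) gives

$$b\sum_j\mathbb E[M_j+1/b]\le b(1/h+1/b)T+T\le3T.\tag{11}$$

The slots of the group have distinct Bob ages $n<M_j$, and each has $G(t)\le M_j$. Note that

$$\frac{1-(1-b)^n}{n}=\int_0^b(1-\beta)^{n-1}d\beta .$$

By Lemma 3, state $x$ therefore contributes at most $v_x$ times

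$$2W_x(M_j)^\omega\sum_{n<M_j}Z_x(n)\int_0^b(1-\beta)^{n-1}d\beta.\tag{12}$$

Put $c=\min\{b,1/M_j\}$ and

$$\hat Z_x(\beta)=\sum_{n\ge1}Z_x(n)(1-\beta)^{n-1}=\frac{k_x(\beta,\beta)}{\beta^2}.$$

For $n<M_j$, the integral over $[0,c]$ is at most $c\le3c(1-c)^{n-1}$. By (8), expression (12) is at most

$$\frac{2^{1+\omega}}{\rho_x(c)^\omega}\Big[3c\hat Z_x(c)+\int_c^b\hat Z_x(\beta)\,d\beta\Big].\tag{13}$$

If $\omega=1$ and $c<b$, we must move the weight inside the integral. The functions $\rho_x^2\hat Z_x$ and $1/\rho_x$ are both nonincreasing, the first by Lemma 4. Chebyshev's integral inequality for the measure $\rho_x^{-2}d\beta$ gives

$$\int_c^b\frac{\hat Z_x}{\rho_x}\ \ge\ \frac{\int_c^b\rho_x^{-3}}{\int_c^b\rho_x^{-2}}\int_c^b\hat Z_x\ \ge\ \frac1{2\rho_x(c)}\int_c^b\hat Z_x .$$

The last step holds because $\rho_x$ is affine, so the ratio of integrals equals $\frac12(1/\rho_x(c)+1/\rho_x(b))$.

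For $\beta\le b$, we have $\theta_{\rm e}\sum_xv_x\hat Z_x(\beta)/\rho_x(\beta)^\omega\le\Psi_\omega/\beta^2$. Multiplying (13) by $\theta_{\rm e}v_x$ and summing over $x$ therefore gives at most $2^{1+\omega}(3+2^\omega)\Psi_\omega/c$. Since $1/c\le M_j+1/b$, (11) bounds the second part by $6\cdot2^\omega(3+2^\omega)\Psi_\omega T$.

Adding (10), we obtain

$$E_0\le30\Psi_0T+o(T),\qquad E_1\le72\Psi_1T+o(T).\tag{14}$$

Since $\sum_{t\le T}\mathbb EJ_t=B_0+E_0$, the probability bound follows from (9) and (14).

### 3) Run Lengths

Cut all LRA runs at $T$. Then $\sum_{t\le T}D_t$ is the sum of $\binom{L+1}2$ over the runs, where $L$ is the run length. Eve receives nothing during a run. Divide the slots of a run into three types:

- Type 1: Eve is fresher.
- Type 2: Bob is fresher and does not receive in this slot.
- Type 3: Bob receives in this slot.

Let $L_i$ count the slots of type $i$, and let $S_i=\mathbb E\sum_{\rm runs}\binom{L_i+1}2$. By the Cauchy–Schwarz inequality,

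$$\sum_{t\le T}\mathbb ED_t\le3(S_1+S_2+S_3).\tag{15}$$

*Type 1.* These slots form an initial segment of the run that contains no reception, so the source is constant on them. Condition on all receptions and on the source up to such a slot $t$. The expected number of type-1 slots of the run from $t$ onward is at most $W_{X_t}(G(t))$. Hence $S_1\le E_1$.

*Type 2.* Let $C_t$ count the type-2 slots of the current run up to $t$, with $C_t=0$ if $J_t=0$. Let $\mathcal C=\{t\le T:0<\Theta_t^{\rm b}<\Theta_t^{\rm e}\}$. This set is independent of the source, and $S_2=\mathbb E\sum_{t\in\mathcal C}C_t$.

Suppose $t\in\mathcal C$ and $J_t=1$. Then $C_t=C_{t-1}+1\le\Theta^{\rm e}_t$, and $X_t=X_{t-1}$ whenever $C_{t-1}>0$. Using $C\le qC^2/4+1/q$, we obtain for all $t\in\mathcal C$

$$C_t\le\tfrac14q_{X_{t-1}}C_{t-1}^2+2J_tW_{X_t}(\Theta_t^{\rm e}).$$

If $t\in\mathcal C$ and $C_{t-1}>0$, the source moves with conditional probability $q_{X_{t-1}}$. Such a move ends the run with $L_2=C_{t-1}$. Therefore

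$$\mathbb E\sum_{t\in\mathcal C}q_{X_{t-1}}C_{t-1}^2\le\mathbb E\sum_{\rm runs}L_2^2\le2S_2 .$$

It follows that $S_2\le S_2/2+2B_1$, that is, $S_2\le4B_1$.

*Type 3.* Let $V(x,x')$ be the mean residual run length when Alice transmits in every slot, the source and Bob are at $x$, and Eve holds $x'$. Set $V(x,x)=0$.

Equivalently, consider a copy of the source that survives each stay with probability $1-e$ and each move with probability $b(1-e)$. Then $V(x,x')\le1/e$ is the mean time for this chain, started at $x$, to hit $x'$ or be killed. The strong Markov property gives

$$V(x,x')\le V(x,x'')+V(x'',x').$$

By stationarity, $g(s)=\mathbb EV(X_s,X_0)$ is therefore subadditive. Put $\bar g=\mathbb Eg(\xi_e)$. Counting only the slots in which Bob alone receives gives

$$\bar D(1)\ge b(1-e)\bar g.\tag{16}$$

Under an arbitrary schedule, a silent slot either ends the run or leaves the source and both estimates unchanged. By induction on the remaining horizon, the expected number of later transmission slots in a run at state $(x,x,x')$ is at most $V(x,x')-1$. Every type-3 slot is a transmission slot, so

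$$S_3\le b(1-e)\sum_j\mathbb Eg(\Delta_j).$$

To bound $g(\Delta)$, cut $[0,\Delta]$ independently at each interior integer with probability $e$. For $s<\Delta$, the expected number of pieces of length $s$ is at most $(2+e\Delta)e(1-e)^{s-1}$. Subadditivity gives

$$g(\Delta)\le(2+e\Delta)\bar g+(1-e)^{\Delta-1}g(\Delta).$$

Since $\Pr[\Delta_j=s]\le e$ for $s<t_j$, the last term has mean at most $\bar g+(1-e)^{t_j-1}/e$ at $\Delta=\Delta_j$. By (7) and (16),

$$S_3\le4\bar D(1)T+1/e^2 .$$

Substituting the three bounds, (9), and (14) into (15) yields $\bar D\le3(72\Psi_1+96\Phi_1+4\bar D(1))$. ∎

## Appendix C: Proof of Theorem 2

The bound $F_\omega^{\rm RS}\ge\Phi_\omega$ follows from (2). Fix $\beta\le b$ and $\gamma\in[\beta,\kappa\beta]$.

*1) RS Policies:* Take $p=\gamma/h\le1$. Then $pb=\gamma/\kappa\le\beta$, so $\Pr[\xi_{pb}=s]\ge\frac{\gamma}{\kappa\beta}\Pr[\xi_\beta=s]$ for all $s$. Also $\rho_x(pe)\le\rho_x(\gamma)$. By (2),

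$$F_\omega^{\rm RS}\ge\frac\gamma{\kappa\beta}\,\psi_\omega(\beta,\gamma)\ge\frac{\psi_\omega(\beta,\gamma)}\kappa.\tag{17}$$

*2) Gated Policies:* If $\gamma>\kappa\beta/4$, then (17) already gives $F^{\rm G}_\omega\ge\psi_\omega(\beta,\gamma)/4$. Otherwise use the gated policy with $p=\beta/b$ and flip probability $\gamma\le ph/4$.

Fix $s\ge1$, $y,l\ge0$, and $t>s+y$. Since $\gamma\le1/2$, the gate is on at both $t-y-s$ and $t-y$ with probability at least $1/4$. Condition on any such gate path up to $t-y$. With probability at least $\beta(1-\beta)^{s-1}ph\theta_{\rm e}$, Bob receives at $t-y-s$, Bob receives nothing strictly between the two slots, and only Eve receives at $t-y$.

After slot $t-y$, the gate turns off before the next reception with probability at least $\gamma/(\gamma+ph)$. It then stays off for $y+l$ further slots with probability $(1-\gamma)^{y+l}$.

Since $ph/(\gamma+ph)\ge4/5$, the probability that the ages at $t$ are $(s+y,y)$ and nothing is received in $(t,t+l]$ is at least

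$$\tfrac15\theta_{\rm e}\,\beta(1-\beta)^{s-1}\gamma(1-\gamma)^{y+l}.$$

Given this event, LRA holds throughout $[t,t+l]$ with probability $\sum_xv_xz_x(s,y)(1-q_x)^l$. Taking $l=0$ and summing over $s$ and $y$ gives $\bar J\ge\psi_0(\beta,\gamma)/5$. Since $\mathbb ED_t=\sum_{l<t}\Pr[J_{t-l}=\dots=J_t=1]$, summing over $l$ as well gives $\bar D\ge\psi_1(\beta,\gamma)/5$ by Fatou's lemma. ∎

## Appendix D: Proof of Theorem 4

*1) General Upper Bounds:* Theorems 1 and 2 give $\Gamma_J\le12+30\kappa$ and $\Gamma_D\le300+216\kappa$.

Let $m$ be a state of largest stationary probability. Under an open-loop policy, the ages differ with probability at most $\mu_{\rm sep}$, since the last received packet must have reached exactly one receiver. Given the ages, the two estimates differ with probability at most $2(1-v_m)$. Thus $J^{\rm OL}\le2\mu_{\rm sep}(1-v_m)$.

By (3), $J^{\rm RS}\ge\mu_{\rm sep}(1-v_m)\sum_xv_x^2\ge\mu_{\rm sep}(1-v_m)/N$. Hence $\Gamma_J\le2N$.

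*2) Persistence with at Most Three States:* Here $v_m\ge1/3$. Put $\tau_x=v_x^2(1-v_x)/q_x$. We bound $\sum_xv_xk_x/q_x$ uniformly in the arguments of $k_x$.

By Lemma 4, state $m$ contributes at most $3\tau_m$. The other states with $q_x\ge q_m/2$ together contribute at most $2(1-v_m)/q_m\le18\tau_m$.

Suppose instead that $q_x<q_m/2$. Balance at $m$ gives $v_mq_m\le\sum_{x'\ne m}v_{x'}q_{x'}$. So there is a third state $x'$, and it satisfies $v_{x'}q_{x'}\ge q_m/6$. Balance at $x$ gives $v_{x'}[\mathbf Q]_{x',x}\le v_xq_x$. The first jump from $x'$ therefore goes to $x$ with probability at most $3v_x$.

Stationarity gives $[\mathbf Q^n]_{m,x}\le v_x/v_m\le3v_x$ for all $n$, and hence $[\mathbf Q^n]_{x',x}\le6v_x$. So $k_x\le6v_x$. As $v_x\le1/2$, state $x$ contributes at most $12\tau_x$.

By (3), $\Psi_1\le21\theta_{\rm e}\sum_x\tau_x\le21D^{\rm RS}$. Theorems 1 and 2 now bound $\Gamma_D(3)$ by an absolute constant.

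*3) Lower Bound for Probability:* Both ratios are at least one, so we may assume $\kappa\ge2$. Then $\theta_{\rm e}\ge1/2$ and $b\le1/2$. For a state of a paired source with $\eta_i=\delta$, (4) gives

$$\liminf_{\delta\to0}k_x(\delta,\delta)\ge\frac14\Big(\int_0^\infty\exp(-2y)(1-\exp(-y))\,dy\Big)^2=\frac1{144}.$$

Take $\delta\le b$ small enough that $k_x(\delta,\delta)\ge1/150$. Use $\lfloor N/2\rfloor$ equally weighted labels, all with $\eta_i=\delta$. Theorem 2 gives $J^{\rm G}\ge1/1500$, while (5) gives $J^{\rm RS}\le2/N+2/\kappa$. This proves the lower bound on $\Gamma_J$.

*4) Lower Bound for Persistence:* Again let $\kappa\ge2$. Use a slow pair with $w_1=1/\kappa$ and $\eta_1=\delta$, and a fast pair with $w_2=1-1/\kappa$ and $\eta_2=1$. Slow states have $\rho_x(\delta)\le3\delta$. For small $\delta$, Theorem 2 therefore gives

$$D^{\rm G}\ge\frac1{4500\,\kappa\delta}.$$

Under any RS policy, a run in source state $x$ ends in the next slot with probability at least $q_x(1-b)\ge q_x/2$. Every state has $q_x\ge\delta/2$, so every mean residual run length is at most $4/\delta$.

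Fast states have $q_x\ge1/2$. From a fast state, a run spends at most $4$ slots in expectation before it ends or leaves the fast pair. It thus reaches the slow pair with probability at most $4\delta$, and its mean residual length is at most $4+4\delta\cdot4/\delta=20$.

By (5), the stationary probability of LRA in a slow state is at most $3/\kappa^2$. Hence

$$D^{\rm RS}\le\frac{12}{\kappa^2\delta}+20 .$$

Letting $\delta\to0$ shows that $\Gamma_D(4)$ is at least an absolute constant times $\kappa$. ∎
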